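# How Sharp Can Closed-Form Causal Bounds Be? Tight Depth Limits for Observational Data and Two Partial Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgroup treatment effects are often only partially identifiable, and closed-form bounds are a common way to carry this information into policy learning. Joshi, Zhang and Bareinboim gave such a bound for an observational study recording two covariates, combined with two trials recording one each. This paper determines how far any closed form can improve on it, for binary treatment and outcome. A closed form may have any size and may use arbitrary real functions and aggregations over covariate values, nested to depth $D$. It may not use the names or order of those values.

We construct a model with independent covariates, uniform on $d$ values, and propensities close to $1/2$. Its distributions identify the outcome probability under treatment in 99% of the subgroups. Yet every valid closed form of depth below $c\log d$ is no better than the natural bound in *every* subgroup. Conversely, under overlap and bounded dependence between the covariates, depth $O(t)$ approximates the sharp bound on the joint probability within $2^{-t}$, for any $d$. In this class the optimal error at depth $D$ is therefore $2^{-\Theta(D)}$, and with uniform marginals exact sharpness takes depth $\Theta(\log d)$.

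## 1 Introduction

A personalized policy needs the effect of treatment in each subgroup. Observational records may be confounded, while randomized trials may omit covariates that define the subgroups. Partial identification responds by bounding the effect [18, 4, 22]. Explicit formulas are especially useful, since they can be inspected, estimated term by term, and inserted into a learning objective.

Joshi, Zhang and Bareinboim [16] follow this program for an observational study recording $(C_1,C_2)$ and two trials recording $C_1$ and $C_2$ separately. They give a four-term lower bound, state that it is sharp, and optimize a policy against it. Their sharpness argument covers binary covariates, but the statement fails on larger domains (Sec. 3.1). One might hope to repair it with more terms, nested maxima, or nonlinear operations.

The closest limitation we know is due to Boushehrian et al. [6]. They prove that sharp instrumental-variable bounds need exponentially many linear terms. Such a count does not exclude a short nested formula: $\sum_{i\le d}\max\{z_i,0\}$ has $2^d$ linear pieces. Nor does it say how much a non-sharp formula must lose. We address both questions in the model of [16], for formulas that do not refer to particular covariate values.

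We make three contributions. (1) We show that every closed form of sufficiently small logarithmic depth can miss all the information in the trials, even when that information identifies almost every subgroup's response to treatment. (2) We give a matching construction under overlap and bounded dependence, which determines the optimal error at each depth up to a constant in the exponent. (3) We show that no improvement of the bound within fixed-depth closed forms ensures that the policy of [16] matches its baseline. Appendix A discusses related work, and Appendix B contains the full proofs.

## 2 Preliminaries

We use the contextual bandit model of [16]. The action $X$ and reward $Y$ are binary. The pretreatment covariates $C_1,C_2$ have finite domains $\Omega_1,\Omega_2$, and unobserved confounders may affect all four variables. Every joint law of $(X,C_1,C_2,Y_0,Y_1)$, with $Y=Y_X$, arises from a structural causal model (SCM) of this kind: take that tuple as the exogenous variable.

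A *cell* is a pair $(i,j)\in\Omega_1\times\Omega_2$. We write $P_x$ for the distribution under $\mathrm{do}(x)$, $y_x$ for the event $Y_x=y$, and $\neg x$ for $X\ne x$. The *data* are the exact distributions
$$P(X,Y,C_1,C_2),\qquad P_X(Y,C_1),\qquad P_X(Y,C_2).$$

The *natural bound* on $P_x(y,i,j)$ is $l_{\rm nat}=P(x,y,i,j)$ [18]. The *sharp bound* $l^*$ is the minimum of $P_x(y,i,j)$ over SCMs with the same data. A vector or table evaluated at a set denotes the sum of its entries over that set.

## 3 Closed-form Bounds under Partial Identifiability

To prove that no formula works, we need a broad definition of a formula. Ours adapts the aggregate logic of [14].

**Definition 1 (Closed Form).** Closed forms use any number of index variables ranging over $\Omega_1$ or $\Omega_2$. They are generated by three rules.

(i) For fixed $x,y$ and index variables $i,i',j,j'$, the atoms $P(x,y,i,j)$, $P_x(y,i)$, $P_x(y,j)$, $\mathbf 1_{i=i'}$ and $\mathbf 1_{j=j'}$ have depth $0$.

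(ii) Any function $\mathbb R^n\to\mathbb R$ may be applied to closed forms. The depth is the largest depth of its arguments.

(iii) Any real function may be applied to the multiset of values that a closed form takes as one index ranges over its domain. This increases the depth by one.

A *closed-form bound* for $(x,y)$ is a closed form $l(i,j)$ with $l(i,j)\le P_x(y,i,j)$ in every SCM on the given domains. It may depend on the domain sizes.

Rule (iii) includes sums, products, maxima and quantiles. Rule (ii) includes division and case distinctions. The bound of [16, Thm. 1] has depth two.

**Definition 2 (Regular Data).** The data are *$R$-regular* if, for each $x$, the numbers $P(x,i,j)/(P(i)P(j))$ are defined, positive, and within a factor $R$ of one another.

This condition combines overlap with bounded dependence. For example, independent covariates with propensities in $[\eta,1-\eta]$ give $R=(1-\eta)/\eta$.

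### 3.1 The Sharp Bound

Fix $x,y$ and set
$$u_{ij}=P(\neg x,i,j),\qquad r_i=P_x(y,i)-P(x,y,i),\qquad s_j=P_x(y,j)-P(x,y,j).$$
The unknown table $q_{ij}=P(y_x,\neg x,i,j)$ satisfies $0\le q\le u$ and has margins $r,s$. Classical flow theory [9] gives the following benchmark.

**Lemma 1.** *At a cell $(i_0,j_0)$, $l^*=l_{\rm nat}+\max_{A\subseteq\Omega_1,\,B\subseteq\Omega_2}H(A,B)$, where*
$$H(A,B)=r(A)-s(B)-u(A\times B^c)+u_{i_0j_0}(\mathbf 1_{i_0\in A}-\mathbf 1_{j_0\in B}).\tag{1}$$

The four terms of [16] correspond to the pairs
$$(\emptyset,\emptyset),\quad(\{i_0\},\emptyset),\quad(\Omega_1,\{j_0\}^c),\quad(\{i_0\},\{j_0\}^c).$$

These pairs do not suffice. Take independent uniform covariates on $\{1,2,3,4\}$ and propensity $1/2$. Let $q_{ij}/u_{ij}$ be $1$ for $i,j\le2$, $0$ for $i,j\ge3$, and $1/2$ otherwise. In units of $1/32$, we have $u_{ij}=1$ and $r=s=(3,3,1,1)$. At cell $(1,1)$ the four pairs give $0,0,0,-2$, whereas $H(\{1,2\},\{3,4\})=1$.

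Thus [16, Thm. 2] fails for general finite domains. The construction in its Lemma 5 preserves the pooled probability $P_x(y,\neg i_0)$, but need not preserve the individual probabilities within that pool.

## 4 Limits of Closed-form Bounds from Multiple Distributions

Lemma 1 optimizes over subsets. Our main result shows how much can be lost by replacing that optimization with a shallow formula.

**Theorem 1.** *For every $\delta\in(0,1/8)$ there is a constant $C$ such that, for all integers $D\ge1$ and $d\ge2^{CD}$, some SCM $\mathcal M$ has the following properties.*

*(i) The covariates are independent and uniform on $d$ values each, and $P(X=1\mid i,j)\in[1/2,\,1/2+\delta]$.*

*(ii) In at least $(1-\delta)d^2$ cells, the data identify $P_{X=1}(Y=1\mid i,j)=3/4-\delta$. The natural bound on this conditional probability is $1/4-\delta$.*

*(iii) For all $x,y$, every closed-form bound of depth at most $D$ satisfies $l\le l_{\rm nat}$ in every cell of $\mathcal M$.*

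Part (iii) only needs $l$ to be valid on SCMs with the same observational distribution as $\mathcal M$. Designing the formula for independent covariates or good overlap therefore does not help.

*Proof (sketch).* We encode a parity circuit in small variations of the propensity. The circuit determines a subset of covariate values that forces identification. Exchanging two entries of one trial, before values are subdivided, gives a second model in which the trials improve no cell's bound. A formula that distinguishes the models yields a strategy for exposing a false claim about the circuit's output. We construct a circuit on which this takes more than $D+2$ queries, but whose encoding needs only $2^{O(D)}$ equally likely values. □

### 4.1 Sharpness at Logarithmic Depth

The exponential number of values in Theorem 1 is necessary.

**Theorem 2.** *For every $R\ge1$, integer $t\ge1$ and pair $x,y$, there is a closed form $l^{(t)}$ of depth $O(R^9t)$ that is a valid bound on all domains. On $R$-regular data,*
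$$l^*-2^{-t}\le l^{(t)}\le l^*.$$
*If, in addition, $\min_iP(i)\cdot\min_jP(j)>2^{-t}$, then $l^{(t)}=l^*$.*

*Proof (sketch).* Start with supersets of an optimal pair in (1). By naming a constant number of surplus values and applying three thresholds, we halve the product of the two surplus probabilities. The formula maximizes over all choices in $t$ such steps. □

**Corollary 1.** *Fix $R>1$ and $x=y=1$, and consider $R$-regular data.*

*(i) The smallest worst-case error $l^*-l$ attainable at depth $D$, maximized over domain sizes, is $2^{-\Theta(D)}$ as $D\to\infty$.*

*(ii) When both covariates are uniform on $d$ values, the least depth that attains $l^*$ on all such data is $\Theta(\log d)$.*

*Proof.* Choose $\delta$ with $1/(1-2\delta)\le R$. The model of Theorem 1 is then $R$-regular and forces error at least $1/(2d^2)$ whenever $d\ge2^{CD}$. Theorem 2 gives both upper bounds. □

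If rare covariate values are allowed, the necessary depth becomes almost linear.

**Proposition 1.** *For every $\delta\in(0,1/8)$ and $D\ge2$, there is an SCM with independent covariates on $O(D\log^{13}D)$ values and propensities in $[1/2,1/2+\delta]$ that has a cell with the following properties. The data identify $P_{X=1}(Y=1\mid i,j)$ as its natural bound plus $1/2$, and every closed-form bound of depth at most $D$ is at most $l_{\rm nat}$ there. Conversely, depth $|\Omega_1|+2$ attains $l^*$ on all data.*

## 5 Safe Policy Learning with Closed-form Bounds

At the population level, Algorithm 1 of [16] maximizes the certificate
$$V_l(\pi)=\sum_{x,i,j}\pi(x\mid i,j)\,l_x(i,j),$$
where $l_x$ is a lower bound on $P_x(Y=1,i,j)$. We allow all policies and any improvement of the natural bound.

**Corollary 2.** *The model in Theorem 1 can be chosen with baseline reward $\mathbb E[Y]=1/2$ and the following properties. For all closed-form bounds $l_x\ge l_{\rm nat}$ of depth at most $D$, the maximizer of $V_l$ has true reward $1/4+2\delta<1/2$. With sharp bounds, the maximal certificate is at least $3/4-2\delta$.*

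*Proof.* By (7) below, the natural conditional bounds are $1/4+\delta$ for action $0$ and $1/4-\delta$ for action $1$. Their sum is the baseline reward. Theorem 1 forces $l_x=l_{\rm nat}$, so the maximizer always takes action $0$. Its reward is $1/4+2\delta$, again by (7). With sharp bounds, always taking action $1$ has certificate at least $(1-\delta)(3/4-\delta)\ge3/4-2\delta$. □

This corollary concerns certificates assembled cell by cell. In the same model, the trial average directly certifies the policy that treats everyone.

## 6 Conclusions

For binary treatment and outcome, we have determined how closed forms approach the sharp bound in the model of [16]. On regular data their optimal error decreases exponentially with depth, and no faster. At any fixed depth, sufficiently fine subgroups can make every valid formula miss all the experimental information. A learner who needs sharp cell bounds can instead solve the flow problem behind Lemma 1, which takes polynomial time.

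# Appendix

## A Related Work

**Partial Identification.** Symbolic linear programming produces sharp bounds for fixed finite domains [4, 20], and [6] bounds the number of terms it must produce for instrumental variables. Li, Litvin and Manski [17] study identification from marginal subgroup analyses. Flow methods are classical for bounding table entries [12] and also apply to probabilities of causation [21]. We claim no novelty for the flow argument in Lemma 1.

**Logic and Dense Optimization.** Maximum flow is definable with counting and unbounded iteration [2]. Our lower bound uses parity gadgets [15, 7] and Hella's bijection argument [13]. Related depth bounds appear in [5, 11]. In particular, [11] obtains $\Omega(n/k^2)$ rounds of $k$-dimensional refinement on $n$-element structures. Here the number of index variables is unrestricted, and the capacity table must be nearly constant.

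Geometrically weighted flow gadgets [10], expanders at many scales [8, 19], and closure arguments for parity equations [1] are established ideas. The new ingredient in the lower bound is a circuit that resists $Q$ queries while satisfying (2) below with total weight only $2^{O(Q)}$. The upper bound borrows exhaustive sampling from dense optimization [3]. Its new ingredient is the contraction in Lemma 5.

## B Proofs

### B.1 Proof of the Sharp Bound

*Proof of Lemma 1.* Consistency gives $P_x(y,i,j)=l_{\rm nat}+q_{ij}$. Every table $0\le q\le u$ with margins $r,s$ is realized by redrawing $Y_x$ on the event $X\ne x$. This preserves the observational distribution and the other treatment arm. It also preserves the trial probabilities of $\neg y$, because $Y$ is binary.

Gale's theorem [9] states that, for nonnegative capacities and nonnegative margins of equal total, such a table exists exactly when $r(A)-s(B)\le u(A\times B^c)$ for all $A,B$. Lower the capacity of $(i_0,j_0)$ to $z\in[0,u_{i_0j_0}]$. Only the inequalities with $i_0\in A$ and $j_0\notin B$ change, and they become $z\ge H(A,B)$. All other pairs have $H\le0$, and $H(\emptyset,\emptyset)=0$. Hence $\min q_{i_0j_0}=\max H$. □

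### B.2 Evasive Parity Circuits

**Definition 3 (Evasive Circuit).** A *parity circuit* is a directed acyclic graph in which each gate $g$ has a set $\mathrm{In}(g)$ of at most two inputs. The output gate $o$ has one input. A *state* of $g$ is a vector $\xi\in\mathbb F_2^{\mathrm{In}(g)}$, and $|\xi|\in\mathbb F_2$ is the sum of its coordinates. A source has one state, of sum zero.

The circuit is *$Q$-evasive* if a deterministic strategy can answer any $Q$ adaptive gate queries with states $\xi_g$ so that:

- repeated queries receive the same answer;
- $\xi_o=1$ if $o$ is queried;
- $(\xi_g)_{g'}=|\xi_{g'}|$ whenever $g'\in\mathrm{In}(g)$ and both gates are queried.

The true state of every gate is zero, so the strategy is defending a false output.

**Lemma 2.** *Fix $\Lambda\ge1$. For every integer $Q\ge2$ there is a $Q$-evasive circuit with $O(Q\log^{13}Q)$ gates, a topological order $\prec$, and positive integer weights of total $2^{O_\Lambda(Q)}$, such that*
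$$w(g')\ge\Lambda\sigma_g\quad\text{for all }g'\in\mathrm{In}(g),\qquad\text{where }\sigma_g=\sum_{g''\succeq g}w(g'').\tag{2}$$

*Proof.* Let $T$ be a power of two with $4Q<T\le8Q$. A *block* of scale $h\ge0$ is a dyadic interval $I=(a_I,a_I+2^h]\subseteq(0,T]$. For a large absolute integer $C_0$, put
$$k_h=8(h+2)^2,\qquad M_h=C_02^h(h+2)^9.$$

**Step 1: Equations.** Give each block $I$ of scale $h$ its own set $V_I$ of $M_h$ variables. If $a_I=0$, these variables are sources. Otherwise their *home* is the block $I^-$ of length $\max\{1,|I|/2\}$ ending at $a_I$. One further variable $v_*$ has home $(T-1,T]$.

Let $L_I$ be the set of variables whose home is contained in $I$. Note that $L_I\cap V_I=\emptyset$. A block of scale $h'$ is home to at most $2M_{h'+1}$ variables, so
$$|L_I|\le\sum_{h'\le h}2^{h-h'}\cdot2M_{h'+1}\le160(h+2)M_h.$$

For each $v\in L_I$ we choose $N_I(v)\subseteq V_I$ of size at most $k_h$. Writing $N_I(S)$ for the union over $v\in S$, we require
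$$|N_I(S)|>(k_h-2)|S|\qquad\text{for }S\subseteq L_I,\ 1\le|S|\le2|I|.\tag{3}$$
To obtain these sets, let each $v$ draw $k_h$ elements uniformly with replacement. Failure for a set of size $n$ requires at least $2n$ repeated draws. The probability that some set of this size fails is at most
$$\binom{|L_I|}{n}\binom{k_hn}{2n}\left(\frac{k_hn}{M_h}\right)^{2n}\le\left(\frac{e^3k_h^4|L_I|n}{4M_h^2}\right)^n.$$
For $n\le2^{h+1}$ the last base is $O(1/C_0)$, uniformly in $h$. The sum over $n$ is therefore less than one when $C_0$ is large.

Each non-source variable $v$ has an equation over $\mathbb F_2$:
$$E_v:\qquad z_v=\sum_{I\supseteq\mathrm{home}(v)}\ \sum_{v'\in N_I(v)}z_{v'}.$$

**Step 2: Gates and weights.** Implement each $E_v$ by a chain of partial sums, taking larger blocks first. Identify $v$ with the last gate of its chain. Let $o$ copy $v_*$. A block of scale $h$ contributes at most $\gamma_h=160(h+2)M_hk_h$ chain gates, so the circuit has $O(T\log^{13}T)$ gates.

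We assign each gate a start time and a finish time. Divide the window
$$[\,a_I-|I|/2,\ a_I-|I|/4\,]$$
into $k_h$ slots of length $\Delta_h=2^{h-2}/k_h$. In each chain, the gates adding elements of $N_I(v)$ occupy successive slots. Sources start and finish at $-T$, and $o$ occupies $[T-1,T]$.

The window of the parent of $I$ ends by $a_I-|I|/2$. So does the window of $I^-$, in which the variables of $V_I$ finish. Thus every input finishes by the time it is needed.

Order the gates by start time. Give a gate finishing at time $f$ the weight $\lceil K^{T-f}\rceil$, where $K\ge2$. If a non-source gate $g$ starts at time $\tau$, its inputs have weight at least $K^{T-\tau}$. At each scale the windows are disjoint and their left endpoints are at least one unit apart. Therefore
$$\sigma_g\le2K^{T-\tau}\Big(K^{-1}+3\sum_{h\ge0}\gamma_hK^{-\Delta_h}\Big).$$
Here $K^{-1}$ accounts for $o$. The factor $3$ bounds one window already in progress plus the geometric sum over later windows.

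The series converges at $K=2$, since $\log\gamma_h=O(h)$ and $\Delta_h/h\to\infty$. By dominated convergence it tends to zero as $K\to\infty$. Some $K$ depending only on $\Lambda$ thus gives (2), and the total weight is $2^{O_\Lambda(T)}$.

**Step 3: The strategy.** Maintain an assignment $z$ and a set $U$ of *active* non-source variables whose equations hold. A variable is *frozen* if it occurs in an active equation. Initially $U=\emptyset$, $z_{v_*}=1$, and all other variables are zero.

When a gate in the chain of $v$ is queried, activate $v$. Then repeat the following closure rule as long as it applies:

> If $I$ has scale $h$, $|U\cap L_I|<2|I|$, and $v'\in L_I\setminus U$ has at least $k_h/2$ frozen variables in $N_I(v')$, activate $v'$ and charge it to $I$.

Next, repair $z$ so that the new equations hold, and answer with the resulting inputs of the queried gate. A query to $o$ is answered by $1$, and a query to a source by its only state. All choices are made by a fixed rule.

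The remaining steps show that repairs need never change a previously frozen variable, a source, or $v_*$. The answers then satisfy Definition 3.

**Step 4: At most $2Q$ variables become active.** Suppose $n_I>0$ activations have been charged to $I$. Let $S$ be the active part of $L_I$ just after the last one, so $|S|\le2|I|$.

An activation in $L_I$ freezes at most $k_h$ new variables of $V_I$, and at most $k_h/2$ if it is charged to $I$. An activation in $V_I$ freezes at most one. Other activations freeze none. By (3),
$$(k_h-2)|S|\le k_h|S|-n_Ik_h/2+|U\cap V_I|.$$
Hence $n_I\le(4|U\cap L_I|+2|U\cap V_I|)/k_h$. A variable belongs to at most one $L_I$ per scale and to at most one $V_I$, so
$$\sum_In_I\le|U|\Big(\sum_{h\ge0}\frac4{k_h}+\frac2{k_0}\Big)\le\frac{|U|}2.$$
At most $Q$ activations are uncharged. Thus $|U|\le2Q$.

**Step 5: Repair.** Let $U$ and $U'$ be the active sets before and after a query. Call $I$ *heavy* if $|U'\cap L_I|\ge|I|$. The root $(0,T]$ is neither heavy nor a home.

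For $v\in U'\setminus U$, its *working block* $J(v)$ is the largest among its home and the heavy blocks containing its home. The parent of $J(v)$ is not heavy, so
$$|U'\cap L_{J(v)}|<2|J(v)|.\tag{4}$$
If $J(v)\ne\mathrm{home}(v)$, then $J(v)$ is heavy. Consequently,
$$J(v)\ne\mathrm{home}(v)\ \Longrightarrow\ J(v)\text{ strictly contains no working block}.\tag{5}$$

Process the working blocks by decreasing right endpoint, taking longer blocks first in a tie. At block $I$, let $S=\{v\in U'\setminus U:J(v)=I\}$. If its equations already hold, do nothing. Otherwise, solve them using variables of $V_I$ not frozen by $U$.

This is possible for the following reason. By (3) and (4), each nonempty $S'\subseteq S$ has more than $(k_h-4)|S'|\ge k_h|S'|/2$ variables of $V_I$ that occur in exactly one of its equations. By (4) and the closure of $U$, fewer than $k_h|S'|/2$ of these are frozen by $U$. Some equation therefore has a private unfrozen variable. Remove such equations one at a time, and satisfy them in reverse order.

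The equations of $U$ are unaffected. Suppose a new equation $E_v$ from an earlier working block contained a variable of $V_I$. Its home would lie in $I$ or equal $I^-$. The processing order would then force $J(v)\supsetneq I$. Since $|\mathrm{home}(v)|\le|I|$, this contradicts (5). Thus no repair undoes an earlier one.

**Step 6: Sources never change.** Let $\Gamma$ be the union of the intervals $(a_J-|J|,\,a_J+|J|]$ over heavy blocks $J$. This set only grows. The maximal heavy blocks are disjoint and have total length at most $2Q$, so $\Gamma$ has length at most $4Q<T$.

Call $I$ *covered* if $(a_I-|I|,T]\subseteq\Gamma$. A sub-block of a covered block is covered, as is a heavy block containing a covered block. We show inductively that variables of $V_I$ change only when $I$ is covered.

A change at a working block requires a violated equation $E_v$ assigned to that block. This equation contains a nonzero variable. In each possible case, $\mathrm{home}(v)$ is covered:

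- The nonzero variable is in $V_I$ with $I\supseteq\mathrm{home}(v)$. Then the home is a sub-block of a covered block.
- It is $v\in V_I$ with $|I|\ge2$. Then $I$ is covered and $a_{I^-}-|I^-|=a_I-|I|$.
- It is $v\in V_I$ with $|I|=1$. Then $I^-$ is a heavy unit block immediately before the covered block $I$.
- It is $v=v_*$. Then its home is the last unit block, which is heavy.

Hence $J(v)$ is covered, completing the induction. No block with $a_I=0$ is covered, so the sources remain zero. Finally, $v_*$ lies in no $V_I$ and never changes. □

### B.3 From Circuits to Causal Models

Fix $\delta$ and $D$, and put $\kappa=\lceil1/(2\delta)\rceil$. Apply Lemma 2 with $Q=D+2$ and $\Lambda=10\kappa$. Let $\sigma$ be the total gate weight, and take any real $W\ge24\sigma/\delta$.

The *types* are $\top$, $\bot$, and the pairs $(g,\alpha)$ with $\alpha$ a state of $g$. Set $w_{(g,\alpha)}=w(g)$ and $w_\bot=8\sigma$. Choose $w_\top$ so that the type weights sum to $W$. Then
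$$w_\top\ge W-12\sigma\ge(1-\delta/2)W\ge8\sigma.\tag{6}$$

Define a symmetric relation by $(g',\alpha')\sim(g,\alpha)$ when $g'\in\mathrm{In}(g)$ and $\alpha_{g'}=|\alpha'|$. Put
$$\bar u_{vv'}=w_vw_{v'}(\kappa-\mathbf 1_{v\sim v'}),\qquad Z=\{\top\}\cup\{(g,0):g\text{ a gate}\},\qquad\lambda=\frac1{2\kappa W^2}.$$

**Lemma 3.** *There are tables $q^1,q^2$, indexed by pairs of types, with the following properties.*

*(a) $0\le q^1\le\bar u$, with $q^1=\bar u$ on $Z\times Z$ and $q^1=0$ on $Z^c\times Z^c$.*

*(b) $\lambda\bar u\le q^2\le(1-\lambda)\bar u$.*

*(c) Each row or column indexed by $\top$ or $\bot$ has the same sum in both tables. All rows and columns belonging to a gate $g$ have a common sum $\tau_g$ in both tables, with two exceptions: row $(o,0)$ of $q^1$ and row $(o,1)$ of $q^2$ have sum $\tau_o+1$.*

*Proof.* Order the types with $\top,\bot$ first, and then by gate, placing $(g,0)$ last within its gate. Set $q_{vv'}=\bar u_{vv'}$ if the earlier of $v,v'$ lies in $Z$, and $q_{vv'}=0$ otherwise. As an exception, fill $(\top,\bot)$ and $(\bot,\top)$ to half capacity. This table is symmetric and satisfies (a).

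For $v=(g,\alpha)$, let $\rho_v$ be its row sum divided by $w_v$. Earlier types contribute
$$b_g+\sum_{g'\in\mathrm{In}(g):\,\alpha_{g'}=1}w(g'),\qquad\text{where }b_g=\kappa w_\top+\kappa\sum_{g'\prec g}w(g')-\sum_{g'\in\mathrm{In}(g)}w(g').$$
The remaining types contribute nothing if $\alpha\ne0$, and at most $4\kappa\sigma_g$ if $\alpha=0$. By (2),
$$0\le\rho_v-b_g\le4\kappa\sigma_g\quad(v\in Z),\qquad10\kappa\sigma_g\le\rho_v-b_g\le\sigma\quad(v\notin Z).$$

Let $c_v=w_v(b_g+7\kappa\sigma_g-\rho_v)$. If $v\in Z$, add $c_v>0$ to the empty entries $(v,\bot)$ and $(\bot,v)$. Otherwise add $c_v<0$ to the full entries $(v,\top)$ and $(\top,v)$. We have $3\kappa\le|c_v|\le7\kappa\sigma w_v$, and the relevant capacities are at least $8\kappa\sigma w_v$. Each corrected entry is therefore at least $2$ away from both zero and capacity.

Property (a) still holds. Every row and column of gate $g$ now has sum $\tau_g=w(g)(b_g+7\kappa\sigma_g)$.

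Write $\mathbf e_{v,v'}$ for a table with a single unit entry, and set
$$q^1=q+\mathbf e_{(o,0),\bot},\qquad\tilde q=q+\mathbf e_{(o,1),\top}-\mathbf e_{\top,\top}+\mathbf e_{\top,\bot}.$$
Then $q^1$ satisfies (a), and the pair $q^1,\tilde q$ satisfies (c).

The corrected entries, together with $(\top,\bot)$, $(\top,\top)$ and $(\bot,\top)$, form a spanning tree of the bipartite graph of rows and columns. On this tree, $1\le\tilde q\le\bar u-1$. Move every other entry to the nearest point of $[\lambda\bar u,(1-\lambda)\bar u]$. The total absolute change is at most $\lambda\kappa W^2=1/2$.

Compensate each change with alternating signs along the cycle that its entry closes in the tree. This restores all margins and moves each tree entry by at most $1/2$. Since $\lambda\bar u\le1/2$, the resulting table $q^2$ satisfies (b). □

We now form two SCMs. Split each type into covariate values with positive *shares* summing to one, using the same split for all types of a gate. A value $i$ of type $v$ and share $p_i$ has probability $p_iw_v/W$. Both covariates have this distribution and are independent.

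For a cell $(i,j)$ of types $(v,v')$, define $\mathcal M^n$, for $n=1,2$, by
$$\begin{aligned}
P(X=0\mid i,j)&=\frac{\kappa-\mathbf 1_{v\sim v'}}{2\kappa},&P(Y_1=1\mid X=0,i,j)&=\frac{q^n_{vv'}}{\bar u_{vv'}},\\
P(X=0,Y_0=1\mid i,j)&=\tfrac14+\delta,&P(X=1,Y_1=1\mid i,j)&=\tfrac14-\delta,\\
P(X=1,Y_0=1\mid i,j)&=\delta.
\end{aligned}\tag{7}$$
Take $Y_0,Y_1$ independent given $(X,C_1,C_2)$. These probabilities are valid because $1/2-\delta\le P(X=0\mid i,j)\le1/2$ and $\delta<1/8$. The two models have the same observational distribution.

**Lemma 4.** *The following hold in $\mathcal M^1$.*

*(a) The data identify $P_{X=1}(Y=1\mid i,j)=3/4-\delta$ in every cell of types $(\top,\top)$.*

*(b) If $p_i,p_j\le\lambda/2$, every closed-form bound of depth at most $D$ is at most $l_{\rm nat}$ at $(i,j)$, for all $x,y$.*

*Proof.* (a) Take $x=y=1$, and let $Z$ also denote the values whose types lie in $Z$. For every feasible table,
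$$q(Z\times Z)-q(Z^c\times Z^c)=r(Z)-s(Z^c).$$
By Lemma 3(a), the right side is $u(Z\times Z)$. This forces $q=u$ on $Z\times Z$, and (7) gives the stated value.

(b) We first show that $l^*=l_{\rm nat}$ in $\mathcal M^2$ at any cell with $p_i,p_j\le\lambda/2$. The probability $P(y_x\mid\neg x,i',j')$ is constant over cells with the same pair of types as $(i,j)$. It lies in $[\lambda,1-\lambda]$. For $x=1$ this is Lemma 3(b). For $x=0$ it follows from $P(Y_0=1\mid X=1,i,j)\in[\delta,2\delta]$.

Within these two types, define $\psi(i)=1$ and $\psi(i')=-p_i/(1-p_i)$ for $i'\ne i$. Define $\chi$ similarly for $j$. Both have share-weighted mean zero. Subtracting $P(y_x\mid\neg x,i,j)\,\psi(i')\chi(j')$ from the conditional probabilities therefore preserves all the data. It makes the entry at $(i,j)$ zero and moves every other entry by at most $\lambda$. Hence $l^*=l_{\rm nat}$ there.

Next we transfer the formula between the models. Given a sequence of $n\le Q$ covariate values, query their gates in order, skipping values of type $\top$ or $\bot$. The *image* of a value of type $(g,\alpha)$ is the corresponding value of type $(g,\alpha+\xi_g)$. Values of type $\top$ or $\bot$ are fixed.

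We claim that every closed form of depth at most $Q-n$, with free indices assigned to entries of the sequence, has the same value in $\mathcal M^1$ as it has in $\mathcal M^2$ at their images. The proof is by induction on the expression.

For atoms, the image map preserves equality, weights and shares. It preserves $\sim$ because $(\xi_g)_{g'}=|\xi_{g'}|$. Observational atoms therefore agree. Trial atoms agree by (7), Lemma 3(c), and $\xi_o=1$. Applying a function preserves agreement.

For an aggregation, map each value in its domain to the image it would have if appended to the sequence. The strategy's next answer depends only on the history and the gate, so this map is a translation on the states of each gate. It is therefore a bijection of the domain. By induction the two multisets agree, proving the claim.

Apply the claim to $(i,j)$, with image $(i',j')$. Then
$$l(i,j;\mathcal M^1)=l(i',j';\mathcal M^2)\le l^*(i',j';\mathcal M^2)=l_{\rm nat}(i',j';\mathcal M^2)=l_{\rm nat}(i,j;\mathcal M^1).\qquad\square$$

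*Proof of Theorem 1.* Put $W_0=\lceil24\sigma/\delta\rceil=2^{O_\delta(D)}$. Choose $C=C(\delta)$ so that $2^{CD}\ge16\kappa W_0^3$. Given $d\ge2^{CD}$, let $N=\lfloor d/W_0\rfloor$ and $W=d/N\in[W_0,2W_0]$.

Split each type $v$ into $Nw_v$ equal values. This number is an integer, including for $\top$, and every value has probability $1/d$. Every share is at most
$$\frac1N\le\frac1{16\kappa W_0^2}\le\frac\lambda2.$$
By (6), at least a $(1-\delta/2)^2\ge1-\delta$ fraction of the cells has types $(\top,\top)$. Equation (7) and Lemma 4 prove all three assertions for $\mathcal M^1$. □

*Proof of Proposition 1.* Take $W=24\sigma/\delta$. Split only $\top$, into two values with shares $\lambda/2$ and $1-\lambda/2$. There are $O(D\log^{13}D)$ values. Lemma 4 applies to the cell in which both covariates take the rare value.

For the converse, name the elements of a nonempty set $A$ using $|\Omega_1|$ indices, allowing repetitions. The quantity $\max_BH(A,B)$ has depth two in these indices, by (8) below. Maximize over the indices and take the maximum with zero, which covers $A=\emptyset$. Adding $l_{\rm nat}$ gives $l^*$. □

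### B.4 Proof of Sharpness at Logarithmic Depth

Write $\mu_i=P(i)$ and $\nu_j=P(j)$. Equation (1) takes the form $H(A,B)=u(A\times B)-a(A)-b(B)$, where
$$a_i=\sum_ju_{ij}-r_i-u_{i_0j_0}\mathbf 1_{i=i_0},\qquad b_j=s_j+u_{i_0j_0}\mathbf 1_{j=j_0}.$$
Define the gains $G_i(B)=u(\{i\}\times B)-a_i$ and $G_j(A)=u(A\times\{j\})-b_j$. Then
$$\max_BH(A,B)=\sum_j\max\{G_j(A),0\}-a(A),\tag{8}$$
and symmetrically for $\max_AH(A,B)$.

An *upper level set* of a function is the set where it is at least some threshold. Put $k=\lceil108R^9\rceil$. A *step* from $(A,B)$ chooses rows $i_1,\dots,i_k$ and three upper level sets, and forms

1. $B_1$, the intersection of $B$ with an upper level set of $G_j(A)\big/\sum_{n\le k}(u_{i_nj}/\mu_{i_n})$;
2. $A'$, the intersection of $A$ with an upper level set of $G_i(B_1)/\mu_i$;
3. $B'$, an upper level set of $G_j(A')/\nu_j$.

It returns $(A',B')$. A step may instead exchange the roles of rows and columns. Division by zero is assigned the value zero.

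Suppose the data are $R$-regular. Divide $u,a,b$ by $\min_{i,j}u_{ij}/(\mu_i\nu_j)$, which is at most one. This leaves the possible steps unchanged and can only enlarge errors. We may thus assume
$$u_{ij}=\mu_i\nu_j\omega_{ij},\qquad1\le\omega_{ij}\le R.$$

Fix a maximizer $(A^*,B^*)$ of $H$, and put $m_i=|G_i(B^*)|$ and $m_j=|G_j(A^*)|$. These gains are nonnegative inside the optimal sets and nonpositive outside them.

Let a row set $E$ and a column set $F$ lie both inside, or both outside, the optimal sets. Removing or adding them changes $H$ by $u(E\times F)-m(E)-m(F)$. Optimality gives
$$\mu(E)\nu(F)\le u(E\times F)\le m(E)+m(F).\tag{9}$$

**Lemma 5.** *Suppose $A\supseteq A^*$ and $B\supseteq B^*$, with $\alpha=\mu(A\setminus A^*)>0$ and $\beta=\nu(B\setminus B^*)>0$. Some step returns $A'\supseteq A^*$ and $B'\supseteq B^*$ such that, after possibly exchanging rows and columns,*
$$\mu(A'\setminus A^*)\,\nu(B'\setminus B^*)\le m(A'\setminus A^*)\le\alpha\beta/2.$$

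*Proof.* Let
$$K_1=\{i\in A^*:m_i\le R\beta\mu_i\},\qquad K_2=\{j\in B^*:m_j\le R\alpha\nu_j\}.$$
By (9), $\mu(K_1)\nu(K_2)\le R\beta\mu(K_1)+R\alpha\nu(K_2)$. Hence $\nu(K_2)\le2R\beta$ or $\mu(K_1)\le2R\alpha$. By symmetry, assume the first.

**First threshold.** Draw $i_1,\dots,i_k$ independently from $\mu$ conditioned on $A\setminus A^*$. Let $\hat\omega_j=k^{-1}\sum_n\omega_{i_nj}$, and let $\bar\omega_j$ be its mean. Its variance is at most $R^2/(4k)$, and
$$G_j(A)=G_j(A^*)+\alpha\nu_j\bar\omega_j.$$
With $\varepsilon=1/(6R^2)$, choose
$$B_1=\{j\in B:G_j(A)\ge(1-\varepsilon)\alpha\nu_j\hat\omega_j\}.$$
Write $F^-=B^*\setminus B_1$ and $F^+=B_1\setminus B^*$.

If $j\in F^-$, then $m_j+\alpha\nu_j\bar\omega_j<(1-\varepsilon)\alpha\nu_j\hat\omega_j$. This implies $j\in K_2$ and $\hat\omega_j-\bar\omega_j>\varepsilon$. Chebyshev's inequality gives
$$\mathbb E\,\nu(F^-)\le2R\beta\cdot\frac{R^2}{4k\varepsilon^2}.$$
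If $j\in F^+$, then $m_j\le\alpha\nu_j(|\hat\omega_j-\bar\omega_j|+\varepsilon R)$. Therefore
$$\mathbb E\,m(F^+)\le\alpha\beta\Big(\frac R{2\sqrt k}+\varepsilon R\Big).$$
We can consequently fix a sample for which
$$R\,m(F^+)+R^2\alpha\,\nu(F^-)\le\alpha\beta\Big(\frac{R^2}{2\sqrt k}+\frac16+\frac{18R^9}k\Big)\le\frac{\alpha\beta}2.\tag{10}$$

**Second threshold.** Choose
$$A'=\{i\in A:G_i(B_1)\ge\mu_i(\nu(F^+)-R\nu(F^-))\}.$$
We have $G_i(B_1)=G_i(B^*)+u(\{i\}\times F^+)-u(\{i\}\times F^-)$, so $A'\supseteq A^*$. Sum the threshold inequality over $E'=A'\setminus A^*$. Using $\omega\le R$ and (9),
$$\begin{aligned}
m(E')&\le u(E'\times F^+)-\mu(E')\nu(F^+)+R\alpha\nu(F^-)\\
&\le(1-1/R)\big(m(E')+m(F^+)\big)+R\alpha\nu(F^-).
\end{aligned}$$
Rearranging and applying (10) gives $m(E')\le\alpha\beta/2$.

**Third threshold.** Choose $B'=\{j:G_j(A')\ge\nu_j\mu(E')\}$. This contains $B^*$ because $\omega\ge1$. Summing over $F'=B'\setminus B^*$ and using (9),
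$$\mu(E')\nu(F')\le u(E'\times F')-m(F')\le m(E').\qquad\square$$

*Proof of Theorem 2.* Consider all pairs $(A,B)$ reachable from $(\Omega_1,\Omega_2)$ in at most $t$ steps. Define $l^{(t)}$ as $l_{\rm nat}$ plus the largest value, over these pairs, of (8) and its symmetric counterpart. Each candidate is a value of $H$, so Lemma 1 shows that $l^{(t)}$ is valid on all data.

This is a closed form. A nonempty upper level set on a finite domain is specified by naming an index at which its least function value is attained. A step therefore needs at most $k+3$ named indices, together with finitely many choices of orientation and empty sets. The quantities $\mu_i,\nu_j,a_i,b_j$ have depth one, and each step adds at most three to the depth of the set indicators. Equation (8) adds two more. Maximizing over the named indices and finite choices gives depth at most $(k+6)t+2=O(R^9t)$. The expression does not depend on the domains.

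On regular data, apply Lemma 5 repeatedly, starting with $\alpha\beta\le1$. If $\alpha\beta=0$ at any stage, one of the two sets is optimal, and (8) or its counterpart is exact. Otherwise, after $t$ steps and up to symmetry,
$$0<\alpha\beta\le m(A\setminus A^*)\le2^{-t}.$$
In that case
$$\max_BH(A,B)\ge H(A,B^*)=H(A^*,B^*)-m(A\setminus A^*)\ge H(A^*,B^*)-2^{-t}.$$
Finally, a positive $\alpha\beta$ is at least $\min_i\mu_i\cdot\min_j\nu_j$. If this product exceeds $2^{-t}$, the bound must be exact. □

## C Additional Discussion

**Limitations.** All results concern exact distributions and binary treatment and outcome. Definition 1 excludes formulas that use an ordering of the covariate values, and it does not count optimization over subsets as a single operation. The lower-bound models are worst-case constructions with deterministic counterfactual responses in most cells, and their constants are large. The formula in Theorem 2 establishes the optimal order of depth, but it is not an efficient way to compute the bound. Proposition 1 leaves a polylogarithmic gap.
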